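\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{\vert #1 \rangle}
\newcommand{\bra}[1]{\langle #1 \vert}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\ox}{\otimes}
\newcommand{\id}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dtw}{D_{\leftrightarrow}}
\newcommand{\Rtw}{R_{\leftrightarrow}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Prod}{Prod}

\title{Which full-rank states yield their mutual information as shared randomness?}
\author{Claude}
\date{Autonomous unpublished manuscript}

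\begin{document}

\maketitle

\begin{abstract}
The shared randomness that two parties can distil from a quantum state, per copy and net of communication, is at most its mutual information. We determine which finite-dimensional states of full rank attain this bound when collective operations and any number of rounds of two-way classical communication are allowed. They are exactly the states that can be diagonalised by a finite sequence of local projective measurements, none of which disturbs the state. In particular, nonlocality without entanglement survives regularisation: every mixture of the nine domino states with distinct positive weights falls short of the bound, although it is diagonal in a product basis. For Weyl-covariant channels with a full-rank Choi state, the same criterion decides when the two-way assisted randomness distribution capacity equals the mutual information of the channel.
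\end{abstract}

\section{Summary}

Suppose that Alice and Bob share many copies of a state $\rho_{\A\B}$ and want to agree on a random string. They may talk for as many rounds as they like, but the length of the conversation is subtracted from the entropy of the string. Call the best net rate $\Dtw(\rho)$. Garcia-Patron, Matthews and Winter \cite{GMW} studied the corresponding capacity $\Rtw(\mc{E})$ of a channel. They proved that it is at most the mutual information $I(\mc{E})$, and that the bound is reached when either the input or the output of the channel is classical. For states the bound reads
\begin{equation}\label{eq:MI}
	\Dtw(\rho) \leq I(\A:\B)_{\rho},
\end{equation}
and it is reached when either system is classical. When else can all of the correlation be turned into shared randomness?

The two known cases can be combined. Alice may hold a classical variable which tells Bob what he can measure without disturbance, his result may tell Alice what she can measure next, and so on.

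\begin{definition}
A {\bf block} of $\rho$ is a nonzero product projector $Q = Q_{\A} \ox Q_{\B}$ which commutes with $\rho$. It is {\bf reducible} if splitting $Q_{\A}$ or $Q_{\B}$ into two projectors writes it as a sum of two blocks. The state $\rho$ is {\bf nested classical} if the identity can be split into blocks of rank one by repeating this operation.
\end{definition}

Our main result is that, for states of full rank, nothing else attains (\ref{eq:MI}). It involves the regularised gap $\delta(\rho)$ between the entropy seen by local operations and classical communication (LOCC) and the von Neumann entropy, which is defined in Section \ref{sec:def}.

\begin{theorem}\label{thm:main}
For a finite-dimensional bipartite state $\rho$ of full rank, the following are equivalent.
\begin{enumerate}[(i)]
	\item $\Dtw(\rho) = I(\A:\B)_{\rho}$.
	\item $\delta(\rho) = 0$.
	\item $\rho$ is nested classical.
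	\item There is an LOCC measurement on one copy, each element of which is supported in an eigenspace of $\rho$.
\end{enumerate}
\end{theorem}

The number of rounds in (i) and (ii) may grow arbitrarily fast with the number of copies. So collective operations and interaction, which do raise the rate \cite{Wilde}, cannot close a gap that is present on one copy. A full-rank two-qubit state, for example, attains (\ref{eq:MI}) only if one of its qubits is classical. In higher dimensions even a product eigenbasis is not enough.

\begin{corollary}\label{cor:domino}
If $\rho$ is a mixture of the nine domino states of \cite{Domino} with distinct positive weights, then $\delta(\rho) > 0$ and $\Dtw(\rho) < I(\A:\B)_{\rho}$.
\end{corollary}

A separable measurement on one copy already has zero gap on these states. No converse which is also valid for separable measurements can therefore prove that $\delta(\rho) > 0$. For channels we obtain

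\begin{theorem}\label{thm:channel}
Let $\mc{E}$ be a Weyl-covariant channel whose Choi state has full rank. Then $\Rtw(\mc{E}) = I(\mc{E})$ if and only if the Choi state is nested classical. There is such a channel with $\Rtw(\mc{E}) < I(\mc{E})$ whose Choi state is diagonal in an orthonormal product basis.
\end{theorem}

Section \ref{sec:easy} reduces Theorem \ref{thm:main} to the implication (ii) $\Rightarrow$ (iii), which is the only place where full rank is used. On one copy, such a statement is proved by stopping the protocol when it has learned a little. On many copies this does not work directly. The protocol may encode what it learns across the copies, and it may expose different copies at different times. In Section \ref{sec:tests} we develop a way to test each copy at its own stopping time. In Section \ref{sec:structure} we use it to show that a state with $\delta(\rho) = 0$ is a mixture of irreducible blocks. In Section \ref{sec:block} we show that these blocks have rank one. Section \ref{sec:examples} proves Corollary \ref{cor:domino} and Theorem \ref{thm:channel}.

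\subsection{Previous work}

Devetak and Winter \cite{DW04} characterised the randomness distillable with one-way communication and left the two-way problem open. Lami, Regula, Wang and Wilde \cite{LRWW} gave two-way upper bounds based on partial transposition. Similar bounds \cite{Synak} apply to the related problem of localising information, which leads to the quantum deficit \cite{Deficit}. Wilde \cite{Wilde} recently showed that two rounds beat one on every nontrivial qubit isotropic state. None of these results characterises equality in (\ref{eq:MI}).

The entropy gap that we regularise was studied by Rossetti, Mancini, Winter and Schindler \cite{RMWS}. On one copy, they describe when it vanishes for local and for separable measurements, and they separate LOCC from separable measurements. Such separations go back to Bennett et al.\ \cite{Domino}; see also \cite{KKB,CLMO}.

We borrow several techniques. Slowing a protocol down and stopping it near the identity comes from \cite{Domino,KKB}. Lemma \ref{lem:interp} adapts the complex interpolation method of \cite{JRSWW}. Conditioning on a few sites until further conditioning has no effect is the pinning argument of \cite{RT,BH}. Unitaries with a unitary partial transpose were studied in \cite{DNP}, and the channel simulation in Section \ref{sec:examples} is that of \cite{BDSW}.

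\section{Definitions}\label{sec:def}

All systems are finite-dimensional, $d = d_{\A} d_{\B}$, and logarithms are natural. We write $\|X\|$ for the Hilbert--Schmidt norm, $\dist$ for the distance in this norm, $X^{\Gamma}$ for the partial transpose on Bob's system, and $\Prod$ for the set of product states.

\subsection{Randomness distillation protocols}

We follow \cite{GMW}. A protocol on $\rho^{\ox n}$ has finitely many steps of local processing and classical communication. Its transcript $Z$ takes values in a finite set $\mc{A}_Z$. At the end Alice outputs $J$ and Bob outputs $K$, in an alphabet of size at most $e^{cn}$ with $c$ independent of $n$. The protocol is {\bf $\epsilon$-good} if $\Pr(J \neq K) \leq \epsilon$, and its {\bf net rate} is $(H(K) - \log|\mc{A}_Z|)/n$. We let $\Dtw(\rho)$ be the supremum of the rates reached by $\epsilon$-good protocols for every $\epsilon > 0$ and all large $n$.

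The capacity $\Rtw(\mc{E})$ is defined in the same way, with $n$ uses of $\mc{E}$, arbitrarily interleaved with the messages, in place of the shared states. The {\bf mutual information} $I(\mc{E})$ is the largest mutual information between a reference system and the output. The {\bf Choi state} is the output for a maximally entangled input. The channel is {\bf Weyl-covariant} if for every Weyl (generalised Pauli) operator $W$ there is a unitary $W'$ with $\mc{E}(W \cdot W^{\dagger}) = W' \mc{E}(\cdot) W'^{\dagger}$.

\subsection{The entropy gap}

An {\bf LOCC measurement} is a finite tree with a positive operator $T_u = M_u \ox N_u$ at each node $u$. The root carries the identity. At each internal node one party splits its own factor into a sum of positive terms, which determine the children. The outcomes are the leaves $z$. On the state $R = \rho^{\ox n}$ they have probabilities $P(z) = \tr T_z R$, and the {\bf gap} \cite{RMWS} is
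\begin{equation}
	\Delta = - \sum_z P(z) \log \frac{P(z)}{\tr T_z} - S(R) \geq 0.
\end{equation}
By the log-sum inequality, refining the outcomes does not increase $\Delta$. We let $\delta(\rho)$ be the infimum of $\Delta/n$ over all $n$ and all LOCC measurements.

\section{From randomness to the entropy gap}\label{sec:easy}

In this section we prove all of Theorem \ref{thm:main} except (ii) $\Rightarrow$ (iii). The implication (iii) $\Rightarrow$ (iv) is immediate, and a measurement as in (iv) has $\Delta = 0$. The next two propositions give (iii) $\Rightarrow$ (i) $\Rightarrow$ (ii).

\begin{proposition}\label{prop:converse}
For any $\rho$, $\Dtw(\rho) \leq I(\A:\B)_{\rho} - \delta(\rho)$.
\end{proposition}
\begin{proof}
Let $r$ be achievable and $\epsilon > 0$. For a protocol on $n$ copies, let $P$ and $P_0$ be the laws of $(Z,J,K)$ on $\rho^{\ox n}$ and on $(\rho_{\A} \ox \rho_{\B})^{\ox n}$. Under $P_0$, the outputs are independent given $Z$. By Fano's inequality, a suitable protocol therefore has
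\begin{align*}
	D(P \| P_0) &\geq I(J:K|Z)_P \\
	&\geq H(K) - \log|\mc{A}_Z| - H(K|J) \geq n(r - \epsilon).
\end{align*}
Repeat this protocol and apply the classical Stein lemma. This gives LOCC tests $T$ on $m \to \infty$ copies with $\tr T \rho^{\ox m} \to 1$ and $\tr T (\rho_{\A} \ox \rho_{\B})^{\ox m} \leq e^{-m(r - 2\epsilon)}$. Precede the test by local projections onto the typical subspaces of the two marginals. The new test $T'$ still accepts $\rho^{\ox m}$ with probability tending to one, and
\[
	\log \tr T' \leq m \left( S(\A) + S(\B) - r + 4\epsilon \right).
\]
Its gap is at most $\log \tr T' - mS(\rho) + o(m)$, so $\delta(\rho) \leq I(\A:\B) - r + 4\epsilon$.
\end{proof}

\begin{proposition}
If $\rho$ is nested classical, then $\Dtw(\rho) \geq I(\A:\B)_{\rho}$.
\end{proposition}
\begin{proof}
We use induction on the dimension. Suppose that the first split is Alice's, with outcome $X$, probabilities $p_x$ and conditional states $\rho_x$. It does not disturb $\rho$, so
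\[
	I(\A:\B)_{\rho} = I(X:\B) + \sum_x p_x I(\A:\B)_{\rho_x}.
\]
By the classical-quantum Slepian--Wolf theorem \cite{DW03}, Alice can convey $X^n$ to Bob with vanishing error by a message of rate $H(X|\B) + \epsilon$. Bob can decode gently. Up to a vanishing trace distance, the parties then share $X^n$ and at least $n(p_x - \epsilon)$ copies of each $\rho_x$ in known positions. They apply the induction hypothesis to these copies and append $X^n$ to their outputs.
\end{proof}

\section{Testing single copies}\label{sec:tests}

From here to the end of Section \ref{sec:block}, $\rho$ has full rank and $\delta(\rho) = 0$. By repetition there are LOCC measurements on $R = \rho^{\ox n}$, for a sequence of $n \to \infty$, with $\Delta = o(n)$. We call the copies {\bf sites}.

We may assume that the {\bf steps are small}: for some $\eta = o(1)$, each child $u'$ of a node $u$ satisfies
\begin{equation}\label{eq:weak}
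	\tfrac{1 - \eta}{2} T_u \leq T_{u'} \leq \tfrac{1 + \eta}{2} T_u.
\end{equation}
To arrange this, let the speaker measure privately and send each bit of the message many times, flipping it each time with probability $(1-\eta)/2$. The protocol continues according to the majority votes. With enough repetitions the decoded outcome approximates the original measurement as well as we like, so the gap grows by at most $1$. In particular, every $T_u$ is now positive definite.

Put $U_t = \rho^{it}$. We call $X \mapsto U_t X U_t^{\dagger}$ the {\bf flow}, and we let
\[
	\mc{P} = \{ \phi : U_t \phi U_t^{\dagger} \in \Prod \text{ for all real } t \}.
\]
This is a compact set of product states.

\subsection{An interpolation inequality}

Let $R = \sum_w \phi_w$ be a finite decomposition into nonzero positive operators, and let $P(z,w) = \tr T_z \phi_w$. Define two further families of probability distributions by
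\begin{align*}
	P_{it}(z,w) &= \tr T_z R^{it} \phi_w R^{-it}, \\
	P_{\frac12 + it}(z,w) &= \frac{P(z)}{\tr T_z} \tr T_z R^{-\frac12 + it} \phi_w R^{-\frac12 - it}.
\end{align*}
On the strip $0 \leq \operatorname{Re} s \leq \frac12$ put
\begin{align*}
	G(s) &= \sum_{z,w} P(z,w) \log \frac{P(z,w)^2}{|\tr T_z \phi_w R^{-s}|^2} \\
	&\quad + 2 (S(R) + \Delta) \operatorname{Re} s.
\end{align*}

\begin{lemma}\label{lem:interp}
On both boundary lines $G(s) \geq D(P \| P_s)$, and
\begin{equation}\label{eq:interp}
	\frac{\pi}{2} \int_{\mathbb{R}} \left( \frac{G(it)}{\sinh^2 \pi t} + \frac{G(\frac12 + it)}{\cosh^2 \pi t} \right) dt \leq \Delta.
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from the Cauchy--Schwarz inequality
\[
	|\tr T_z \phi_w R^{-s}|^2 \leq P(z,w) \tr T_z R^{-\bar{s}} \phi_w R^{-s}
\]
and the definition of $\Delta$. The function $G$ is superharmonic and bounded below, so it dominates the Poisson integral of its boundary values. For $0 < x < \frac12$ this reads
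\begin{align*}
	G(x) &\geq \int \frac{\sin (2\pi x) \, G(it)}{\cosh 2\pi t - \cos 2\pi x} \, dt \\
	&\quad + \int \frac{\sin (2\pi x) \, G(\frac12 + it)}{\cosh 2\pi t + \cos 2\pi x} \, dt.
\end{align*}
Now $G(0) = 0$, and the derivative of $G$ at $0$ along the real axis is $2 \tr R \log R + 2(S(R) + \Delta) = 2\Delta$. Divide by $x$, let $x \to 0$ and use Fatou's lemma.
\end{proof}

\subsection{Views and posteriors}

We analyse the measurement by letting a referee prepare its input. For each site independently, he draws a label from a finite ensemble with mean $\rho$ and prepares the corresponding state. The parties do not see the labels, so they still receive $\rho^{\ox n}$.

Single out a site $j$. A {\bf view} consists of $j$, a node $u$, and partial information about the label of each other site. The node may be the one reached at a stopping time. Let $\sigma_i$ be the mean state of site $i$ given the information about its own label. For a state $\chi$, the {\bf posterior} of the view is
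\begin{equation}\label{eq:post}
	\omega = \frac{\sqrt{\chi} E \sqrt{\chi}}{\tr \chi E}, \qquad E = \tr_{\neq j} \Big[ T_u \bigotimes_{i \neq j} \sigma_i \Big].
\end{equation}
We write $\E_{\chi}$ for the expectation in the experiment where $j$ is uniformly random, site $j$ is prepared in $\chi$, and the other sites are prepared by the referee. Three facts follow directly from (\ref{eq:post}).
\begin{enumerate}[(F1)]
	\item Under $\E_{\chi}$, a posterior is the conditional expectation of the posterior of any finer or later view. At the root it is $\chi$.
	\item Preparing site $j$ in a state $\chi'$ supported on the support of $\chi$, instead of in $\chi$, multiplies the probability of a view by $\tr \omega \chi^{-1/2} \chi' \chi^{-1/2}$.
	\item If $\chi$ and all the $\sigma_i$ are product states, then $\omega = \alpha \ox \beta$. Here $\alpha$ depends only on Alice's factors of $T_u$ and the $\sigma_i$, and $\beta$ only on Bob's.
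\end{enumerate}

\subsection{The test lemma}

Fix $\chi$ and a {\bf hidden ensemble}, by which we mean a finite ensemble with mean $\chi$ whose states span the Hermitian operators on the support of $\chi$. The referee gives each site a {\bf base label} of one of three kinds.
\begin{itemize}
	\item An {\bf open} label has state $\chi$, and the site receives a further label $Y$ from the hidden ensemble. One open label, of probability $\kappa > 0$, is called {\bf marked}.
	\item {\bf Exceptional} labels have arbitrary states and total probability at most $\kappa'$.
	\item {\bf Ordinary} labels have states in $\mc{P}$.
\end{itemize}
We consider two cases.
\begin{enumerate}[(a)]
	\item $\chi = \rho$, there are no ordinary labels, and each $\tau_j$ is the end of the measurement.
	\item $\chi$ is maximally mixed on a block, and each $\tau_j$ is a stopping time determined by the messages and the base labels of the sites other than $j$.
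\end{enumerate}
Let $\mc{B}$ be the view at time $\tau_j$ that shows the base labels. Let $\mc{H}$ show in addition $Y$ on the marked sites.

\begin{lemma}\label{lem:test}
In either case, for each real $t$ there is a view $\mc{G}$, finer than $\mc{B}$ and obtained from $\mc{H}$ by classical post-processing, such that
\[
	\E_{\chi} \dist( U_t \omega^{\mc{G}} U_t^{\dagger}, \Prod )^2 \leq C \kappa' / \kappa + o(1).
\]
The constant $C$ depends only on $\rho$, $\chi$, $t$ and the hidden ensemble.
\end{lemma}
\begin{proof}
Let $\Pi$ be the support projector of $\chi$ and $k$ its rank. Choose a finite ensemble $\{q_y, \sigma_y\}$ of product states with mean $\Pi/k$ which span the Hermitian operators on $\Pi$ and are all close to $\Pi/k$. The operators
\[
	\chi_y = k \sqrt{\chi} \, U_t^{\dagger} \sigma_y U_t \sqrt{\chi}
\]
have mean $\chi$ and are close to $\chi$. Write the hidden ensemble as $\{r_x, \theta_x\}$, and choose a linear map $X \mapsto \lambda_X$ with $\sum_x r_x \lambda_X(x) \theta_x = X$. Then $q_y (1 + \lambda_{\chi_y - \chi}(x))$ is a classical channel from $x$ to $y$. Applying it to $Y$ gives each marked site a {\bf test label} $\tilde{Y}$, whose value $y$ occurs with the weighted state $q_y \chi_y$.

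We reveal the variables in the following order. In case (a) we reveal the transcript, then the base labels, then the test labels one by one. In case (b) we reveal the base labels and then the messages, inserting the test label of each marked site $i$ at time $\tau_i$, with ties broken by index. Let $\mc{G}$ be what has been revealed just before $\tilde{Y}_j$ when $j$ is marked. By (F2),
\begin{equation}\label{eq:testlaw}
	P(\tilde{Y}_j = y \,|\, \mc{G}) = k q_y \tr \sigma_y U_t \omega^{\mc{G}} U_t^{\dagger}.
\end{equation}

Apply Lemma \ref{lem:interp}, with $w$ the list of base and test labels. For any fixed $h > 0$ there is a $t'$ with $|t' - t| \leq h$ and $D(P \| P_s) = o(n)$, where $s = \frac12 + it'$ in case (a) and $s = it'$ in case (b).

Compare $P_s$ with an experiment $P''$ whose base labels have the same distribution, but whose inputs are all product states:
\begin{itemize}
	\item a marked site gets $\tilde{Y}$ with law $q$, and the state $\sigma_{\tilde{Y}}$;
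	\item any other open site gets $\Pi/k$;
	\item an exceptional site gets $\id/d$;
	\item an ordinary site with state $\phi$ gets $U_{t'} \phi U_{t'}^{\dagger}$.
\end{itemize}
In case (b) put $P' = P''$. In case (a) we have $P''(z) = \tr T_z / d^n$, and we put $P'(z,w) = P(z) P''(w|z)$.

The single-site operators in $P_s$ and $P'$ agree, with two exceptions. On a marked site, $P_s$ has $U_{t'-t} \sigma_y U_{t'-t}^{\dagger} \leq (1 + Ch) \sigma_y$. On an exceptional site it has an operator bounded by $C \id/d$. Hence $P_s \leq (1 + Ch)^n C^{N} P'$, where $N$ counts the exceptional sites, and so
\[
	D(P \| P') \leq o(n) + C h n + C \kappa' n.
\]

Expand $D(P \| P')$ by the chain rule in the chosen order, and keep only the terms for the test labels. By (F3), the conditional law of $\tilde{Y}_j$ under $P'$ is $k q_y \tr \sigma_y \omega'$ for a product state $\omega'$. The $\sigma_y$ span, so (\ref{eq:testlaw}) and Pinsker's inequality give
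\[
	\kappa n \, \E_{\chi} \dist( U_t \omega^{\mc{G}} U_t^{\dagger}, \Prod )^2 \leq C D(P \| P').
\]
Finally, $h$ was arbitrary.
\end{proof}

\subsection{Posteriors at the end of the measurement}

For a large integer $L$ put $\kappa_{\ell} = L^{\ell - L - 1}$. Suppose that the exceptional labels have probability at most $\kappa_0$, and that the open labels have probability at least a fixed positive constant. Subdivide the open labels so that there is one of {\bf level} $\ell$ and probability $\kappa_{\ell}$ for each $\ell = 1, \ldots, L$. We call a quantity {\bf negligible} if it tends to zero on taking $\limsup$ first as $n \to \infty$ and then as $L \to \infty$.

Let $\omega_{\ell}$ be the posterior at the end of the measurement, given the base labels and given $Y$ on the sites of level at most $\ell$.

\begin{lemma}\label{lem:end}
In either case, one can choose $\ell = \ell(n,L) \geq 1$ such that $\E_{\chi} \dist(\omega_{\ell}, \mc{P})$ is negligible.
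\end{lemma}
\begin{proof}
The $\omega_{\ell}$ form a martingale of states, so for some $1 \leq \ell < L$,
\[
	\E_{\chi} \| \omega_{\ell+1} - \omega_{\ell} \|^2 \leq 1/(L-1).
\]
Apply Lemma \ref{lem:test} with level $\ell + 1$ marked. Count the sites of level at most $\ell$ as exceptional, with $Y$ included in their base label. Then $\kappa'/\kappa \leq 2/L$. The view $\mc{G}$ lies between those of $\omega_{\ell}$ and $\omega_{\ell+1}$, so $\E_{\chi} \| \omega^{\mc{G}} - \omega_{\ell} \|^2 \leq 1/(L-1)$. Thus $\E_{\chi} \dist(U_t \omega_{\ell} U_t^{\dagger}, \Prod)$ is negligible for every $t$. The claim follows by compactness.
\end{proof}

In case (a), with any hidden ensemble, $\omega_{\ell}$ has mean $\rho$. Since $\mc{P}$ is compact, we obtain a finite decomposition
\begin{equation}\label{eq:decomp}
	\rho = \sum_v p_v \phi_v, \qquad \phi_v \in \mc{P}.
\end{equation}

\section{The structure of the state}\label{sec:structure}

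In this section we improve (\ref{eq:decomp}) to a decomposition into irreducible blocks.

\subsection{The partial transpose of the flow}

\begin{lemma}\label{lem:unitary}
$V_t = U_t^{\Gamma}$ is unitary for every $t$.
\end{lemma}
\begin{proof}
Suppose that $V_{t_0}$ is not unitary. As $\|V_{t_0}\|^2 = d$, this means that $\|V_{t_0}\|_1 < d$. For small $\gamma > 0$ put $\Lambda = (\id - \gamma \rho^{-1}/d)^{1/2}$. Then
\begin{equation}\label{eq:perturbed}
	\rho = \gamma \id/d + \sum_v p_v \Lambda \phi_v \Lambda = \gamma \id/d + \sum_v \tilde{p}_v \tilde{\phi}_v,
\end{equation}
with normalised states $\tilde{\phi}_v$. Let $I_v(t)$ be the mutual information of $U_t \tilde{\phi}_v U_t^{\dagger}$.

For fixed $t$ we have $I_v(t) = o(\gamma)$. Indeed, this state and its marginals are analytic in $\gamma$ and positive for both signs of $\gamma$. Their eigenvalues which vanish at $\gamma = 0$ are therefore $O(\gamma^2)$, so $I_v(t)$ is differentiable at $\gamma = 0$. There it takes its minimum value zero. We may thus fix $\gamma$ such that
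\[
	e(t) = \gamma \log \frac{\|V_t\|_1}{d} + \frac14 \sum_v \tilde{p}_v \big( I_v(0) + I_v(t) \big)
\]
is negative at $t_0$, and hence on an interval around $t_0$.

Use (\ref{eq:perturbed}) on each site in Lemma \ref{lem:interp}, and put $X_w = \phi_w R^{-it} / \tr \phi_w$. By Jensen's inequality,
\begin{equation}\label{eq:Gnorm}
	G(it) \geq -2 \, \E_w \log \sum_z |\tr T_z X_w|.
\end{equation}
Both $\{T_z\}$ and $\{T_z^{\Gamma}\}$ are POVMs, so $\sum_z |\tr T_z X|$ is at most $\|X\|_1$ and at most $\|X^{\Gamma}\|_1$. In particular the sum in (\ref{eq:Gnorm}) is at most $1$.

For typical $w$ we have $X_w = (U_t^{\dagger}/d)^{\ox m} \ox X$ with $m = \gamma n + o(n)$. Here $X = \phi U^{\dagger} = U^{\dagger} \phi'$, where $\phi$ is a tensor product of states $\tilde{\phi}_v$ and $U$ is a tensor power of $U_t$. Fix $\epsilon > 0$. Let $\Pi$, $\Pi_{\A}$, $\Pi_{\B}$ be $\epsilon$-typical projectors of $\phi$ and its marginals, and $\Pi'_{\A}$, $\Pi'_{\B}$ those of the marginals of $\phi'$. The operator
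\[
	\tilde{X} = (\Pi_{\A} \ox \Pi_{\B}) \, \Pi X \, (\Pi'_{\A} \ox \Pi'_{\B})
\]
is exponentially close to $X$ in trace norm, and $\|\tilde{X}\|^2 \leq e^{-S(\phi) + \epsilon n}$. The rank of $\tilde{X}^{\Gamma}$ is at most that of $\Pi_{\A} \ox \Pi'_{\B}$ and at most that of $\Pi'_{\A} \ox \Pi_{\B}$. Bounding it by their geometric mean gives
\[
	\log \|\tilde{X}^{\Gamma}\|_1 \leq \tfrac14 \big( I(\A:\B)_{\phi} + I(\A:\B)_{\phi'} \big) + 2 \epsilon n.
\]
So the sum in (\ref{eq:Gnorm}) is at most $e^{n(e(t) + 2\epsilon + o(1))}$ plus an exponentially small term. It follows that $\liminf G(it)/n > 0$ for every $t$ in an interval. By Fatou's lemma this contradicts (\ref{eq:interp}).
\end{proof}

The lemma also holds on each block $Q$. The partial transpose of $U_t Q$ is a compression of $V_t$ with squared norm $\tr Q$, so it is unitary on the range of $Q^{\Gamma}$. In the next two lemmas we fix a block and regard all operators as acting on its range.

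\begin{lemma}\label{lem:local}
For all $t$ and all operators $m_{\A}$ and $m_{\B}$,
\begin{equation}\label{eq:nosignal}
	\tr U_t (m_{\A} \ox \id) U_t^{\dagger} (\id \ox m_{\B}) = \tr m_{\A} \tr m_{\B}.
\end{equation}
If $m_{\A} \ox \id + \id \ox m_{\B}$ remains a sum of local operators under the flow, then each term remains local to its owner. If the block is irreducible, both terms are then scalars.
\end{lemma}
\begin{proof}
Expanding $U_t$ in product operators shows that the left side of (\ref{eq:nosignal}) is $\tr (m_{\A} \ox m_{\B}^T) V_t^{\dagger} V_t$.

Now take $m_{\A}$ and $m_{\B}$ traceless. Let $\Int$ be the orthogonal projection onto the span of products of traceless operators. By (\ref{eq:nosignal}), the image of $m_{\A} \ox \id$ under the flow has no component local to Bob, and that of $\id \ox m_{\B}$ has none local to Alice. The two images are orthogonal, so their $\Int$ parts are orthogonal. By hypothesis these parts sum to zero, so both vanish.

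The operators of Alice that remain local form a $*$-algebra which is invariant under the flow. It is spanned by eigenoperators. If the block is irreducible, those of frequency zero are scalars. An eigenoperator $m$ of nonzero frequency is nilpotent, while $m^{\dagger} m$ is a scalar, so $m = 0$. The same applies to Bob.
\end{proof}

\subsection{Product orbits}

For $\phi \in \mc{P}$ write $U_t \phi U_t^{\dagger} = \alpha(t) \ox \beta(t)$. The marginals are trigonometric polynomials,
\[
	\alpha(t) = \sum_{\mu} e^{i\mu t} \alpha_{\mu}, \qquad \beta(t) = \sum_{\nu} e^{i\nu t} \beta_{\nu},
\]
with real frequencies. Their time averages $\alpha_0$ and $\beta_0$ are states. The next lemma says that the two factors move independently.

\begin{lemma}\label{lem:split}
Let $\phi \in \mc{P}$. Then
\begin{equation}\label{eq:split}
	U_t (\alpha_{\mu} \ox \beta_{\nu}) U_t^{\dagger} = e^{i(\mu + \nu)t} \alpha_{\mu} \ox \beta_{\nu}
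\end{equation}
for all $\mu$ and $\nu$. Moreover, if a function $\Sigma$ of $\rho$ has a decomposition $\Sigma = \sum_v p_v \phi_v$ with $\phi_v \in \mc{P}$, then
\begin{equation}\label{eq:average}
	\Sigma = \sum_v p_v \, \alpha_{v,0} \ox \beta_{v,0}.
\end{equation}
\end{lemma}
\begin{proof}
On Hilbert--Schmidt space the flow is a unitary group $\mc{W}_t$. Its partial transpose is conjugation by $V_t$, which is also unitary. We show that for any such group and any nonzero vector-valued trigonometric polynomials with
\[
	\mc{W}_t \, a(s) \ox b(s) = a(s+t) \ox b(s+t),
\]
each $a_{\mu} \ox b_{\nu}$ is an eigenvector of frequency $\mu + \nu$.

If a product of two scalar trigonometric polynomials is a single nonzero exponential, then so is each factor, as one sees from the extreme frequencies. So $\|a(t)\|$ and $\|b(t)\|$ are constant. Let $*$ denote complex conjugation. The matrix element of $\mc{W}_t^{\Gamma}$ between $a(s+t) \ox b(s)^*$ and $a(s) \ox b(s+t)^*$ is $\|a\|^2 \|b\|^2$. By unitarity, $\mc{W}_t^{\Gamma}$ maps the second vector to the first. Pairing with $f \ox c^*$ gives, for all vectors $f$ and $c$,
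\begin{equation}\label{eq:cross}
	\bra{f \ox b(s+t)} \mc{W}_t \ket{a(s) \ox c} = \langle f | a(s+t) \rangle \langle b(s) | c \rangle.
\end{equation}

Let $\mu_1$ and $\nu_1$ be the least frequencies, and put $f = a_{\mu_1}$. The vector $f \ox b_{\nu_1}$ is the lowest Fourier coefficient of the orbit, so it is an eigenvector. Hence $\langle f | a(t) \rangle \langle b_{\nu_1} | b(t) \rangle$ is a single nonzero exponential, and so $f \perp a_{\mu}$ for $\mu > \mu_1$.

We now use downward induction on $\nu$. Assume that $f \ox b_{\nu'}$ is an eigenvector for all $\nu' > \nu$. Put $c = b_{\nu}$ in (\ref{eq:cross}) and compare the coefficients of $e^{i(\mu_1 - \nu)s}$. On the left these involve $\bra{f \ox b_{\nu'}} \mc{W}_t \ket{a_{\mu} \ox b_{\nu}}$ with $\nu' - \nu = \mu - \mu_1$. The terms with $\mu > \mu_1$ vanish, by the induction hypothesis and $f \perp a_{\mu}$. What remains is
\[
	\bra{f \ox b_{\nu}} \mc{W}_t \ket{f \ox b_{\nu}} = e^{i(\mu_1 + \nu)t} \|f\|^2 \|b_{\nu}\|^2,
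\]
so $f \ox b_{\nu}$ is an eigenvector of the required frequency. Subtract $e^{i\mu_1 t} f$ from $a(t)$ and repeat. This proves (\ref{eq:split}).

Equality in the Cauchy--Schwarz inequality also makes $a_{\mu} \ox b_{\nu}^*$ an eigenvector of $\mc{W}_t^{\Gamma}$, with the same eigenvalue. Since $\beta_{\nu}^T = \beta_{-\nu}^*$, the unitary map
\[
	\mc{W}'_t(X) = (V_t X^{\Gamma} V_t^{\dagger})^{\Gamma}
\]
multiplies $\alpha_{\mu} \ox \beta_{\nu}$ by $e^{i(\mu - \nu)t}$.

Put $\Sigma_{\mu\nu} = \sum_v p_v \alpha_{v,\mu} \ox \beta_{v,\nu}$. These operators sum to $\Sigma$. They are mutually orthogonal, being eigenvectors of $\mc{W}_t$ and $\mc{W}'_t$ with distinct pairs of frequencies. Both $\mc{W}_t$ and $\mc{W}'_t$ fix $U_t$. So if $(\mu,\nu) \neq (0,0)$, then $\Sigma_{\mu\nu} \perp U_t$ for all $t$ outside a discrete set, and by continuity for all $t$. As $\Sigma$ lies in the span of the $U_t$, we get $\|\Sigma_{\mu\nu}\|^2 = \langle \Sigma_{\mu\nu}, \Sigma \rangle = 0$. This proves (\ref{eq:average}).
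\end{proof}

\subsection{Decomposition into blocks}

Apply (\ref{eq:average}) to (\ref{eq:decomp}). Each term $\alpha_0 \ox \beta_0$ commutes with $\rho$, so its support is a block. On that block, $\log \alpha_0 \ox \id + \id \ox \log \beta_0$ is fixed by the flow. By Lemma \ref{lem:local}, each of its two terms is fixed. So products of spectral projectors of $\alpha_0$ and $\beta_0$ in this support are blocks. Splitting them further, we obtain
\begin{equation}\label{eq:blocks}
	\rho = \sum_v c_v Q_v, \qquad c_v > 0,
\end{equation}
with irreducible blocks $Q_v$, which need not be orthogonal.

\begin{proposition}\label{prop:setup}
The state $\rho$ has a hidden ensemble of product states. If $\rho$ is not nested classical, then it has an irreducible block $Q$ of rank $k > 1$ such that $Q/k$ occurs with positive weight in a finite decomposition of $\rho$ into states of $\mc{P}$.
\end{proposition}
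\begin{proof}
By (\ref{eq:blocks}),
\[
	\rho - \gamma \id = \sum_v c_v (Q_v - \gamma \rho^{-1} Q_v).
\]
For small $\gamma > 0$ each term is separable, being close to $Q_v$ and supported on it. Decomposing $\gamma \id$ into a spanning family of product states gives the first claim.

If some $Q_v$ has rank greater than one, take $Q = Q_v$. Otherwise each $\rho^{-1} Q_v$ is a multiple of $Q_v$, so $\rho - \gamma \id$ is a positive combination of the $Q_v$. Split $\id$ into irreducible blocks. One of them has rank greater than one, because $\rho$ is not nested classical.
\end{proof}

\section{Irreducible blocks have rank one}\label{sec:block}

In this section we complete the proof of Theorem \ref{thm:main}. Suppose that $\rho$ is not nested classical. Take $Q$ from Proposition \ref{prop:setup} and put $\chi = Q/k = \chi_{\A} \ox \chi_{\B}$. We write $\E$ for $\E_{\chi}$.

The idea is to stop when the posterior of site $j$ has left $\chi$ by a small amount. Lemma \ref{lem:test} says that it should still be a product state after the flow, and Lemma \ref{lem:local} says that it cannot be. The obstacle is that the test labels themselves may reveal much about site $j$. To control this, we add sites which reveal information about one party only, and which remain product states under the flow.

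\subsection{Probes}

Let $\mc{S}$ be the real span of all states that occur with positive weight in finite decompositions of $\chi$ into states of $\mc{P}$. This space is invariant under the flow. Averaging several decompositions gives one, $\chi = \sum_v p_v \phi_v$, whose states span $\mc{S}$.

Every probability measure on $\mc{P}$ with mean $\chi$ is supported in $\mc{S}$. Indeed, the barycentres of any set of positive measure and of its complement are finite mixtures of states of $\mc{P}$, so the former lies in $\mc{S}$.

For each $v$ choose a basis of the real span of the operators $\alpha_v(t) - \alpha_{v,0}$. Scale each element $m$ so that $\alpha_{v,0} \pm m \geq 0$. We call the pair
\[
	(\phi, O) = (\alpha_{v,0} \ox \beta_{v,0}, \; m \ox \beta_{v,0})
\]
a {\bf probe} of Alice, and we define Bob's probes symmetrically. By (\ref{eq:split}), $\phi$ and $\phi \pm O$ lie in $\mc{P}$. By (\ref{eq:average}), each such $\phi$ occurs in a decomposition of $\chi$, and hence of $\rho$, into states of $\mc{P}$. Define the convex function
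\[
	q(\omega) = \dist(\omega, \mc{S})^2 + \sum_{\text{probes}} (\tr \omega O)^2.
\]

\begin{lemma}\label{lem:visible}
There are $r, C > 0$ such that $\|\omega - \chi\|^2 \leq C q(\omega)$ for all product states $\omega$ on $Q$ with $\|\omega - \chi\| \leq 2r$.
\end{lemma}
\begin{proof}
We have $\omega = \chi + X + m_{\A} \ox m_{\B}$, where $m_{\A}$ and $m_{\B}$ are traceless and $X = m_{\A} \ox \chi_{\B} + \chi_{\A} \ox m_{\B}$. Also $q(\omega) = q(\omega - \chi)$. So it suffices to show that $q(X) = 0$ forces $X = 0$.

If $q(X) = 0$, then $\tr m_{\A} \alpha_v(t)$ and $\tr m_{\B} \beta_v(t)$ are constant in $t$. Hence $U_t^{\dagger} X U_t - X$ is orthogonal to every $\phi_v$. It also lies in $\mc{S}$, so it vanishes. By Lemma \ref{lem:local}, $X = 0$.
\end{proof}

\subsection{The preparation and the stopping time}

Fix a decomposition of $\rho$ into states of $\mc{P}$ in which the following labels have positive probability.
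\begin{itemize}
	\item An open label, with state $\chi$. Its hidden ensemble is the product of hidden ensembles for $\chi_{\A}$ and $\chi_{\B}$.
	\item For each probe $(\phi, O)$, two labels with state $\phi$, called {\bf group} $1$ and {\bf group} $2$. Such a site also receives a uniformly random sign, and it is prepared in $\phi \pm O$.
\end{itemize}
With probability $1 - \kappa_0$ the referee uses this decomposition. With probability $\kappa_0$ he uses the product hidden ensemble of $\rho$ from Proposition \ref{prop:setup}, and these labels are exceptional. Open sites receive levels as before, and level $1$ is marked. The {\bf type} of a site is its label and level, without the sign or $Y$.

For $g = 0, 1, 2$, let $\mc{B}_g$ show all types, and the signs of Alice's probes in groups at most $g$. Let $\mc{H}_g$ show in addition $Y$ on the marked sites. By (F3), all these views have product posteriors $\alpha \ox \beta$.

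Given the types and the node, Alice's hidden labels are independent of Bob's, because the probability of the node factorises. So if we put
\begin{align*}
	a &= \E \big[ \| \alpha^{\mc{H}_0} - \chi_{\A} \|^2 \,\big|\, \mc{B}_0 \big], \\
	b &= \E \big[ \| \beta^{\mc{H}_0} - \chi_{\B} \|^2 \,\big|\, \mc{B}_0 \big],
\end{align*}
then also, for each $g$,
\begin{equation}\label{eq:indep}
	\E \big[ \| \beta^{\mc{H}_g} - \chi_{\B} \|^2 \,\big|\, \mc{B}_g \big] = b.
\end{equation}

Fix a small $\theta > 0$. Let $\tau_j$ be the first time at which $a + b \geq \theta$, or the end of the measurement if there is none. It depends only on the messages and the types of the other sites. By (\ref{eq:weak}), posteriors and conditional probabilities change by $O(\eta)$ in each step. So for large $n$,
\begin{equation}\label{eq:stop}
	a + b \leq 2\theta \quad \text{at time } \tau_j.
\end{equation}
From now on all views are taken at time $\tau_j$ unless we say otherwise. Put
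\begin{align*}
	F_g &= \E \| \omega^{\mc{H}_g} - \chi \|^2, \\
	B_g &= \E \| \alpha^{\mc{B}_g} - \chi_{\A} \|^2, \\
	A_g &= \sum_{\text{Alice's probes}} \E (\tr \omega^{\mc{H}_g} O)^2,
\end{align*}
and let $A'_g$ be the same sum as $A_g$ over Bob's probes. We write $X \lesssim X'$ if $X \leq C X'$ up to a negligible term, with $C$ independent of $\theta$, $L$ and $n$.

\subsection{Four inequalities}

\begin{lemma}\label{lem:four}
For sufficiently small $\theta$,
\begin{align}
	\theta &\lesssim F_0, \label{eq:one} \\
	F_g &\lesssim A_g + A'_g && (g = 0, 1), \label{eq:two} \\
	A_g &\lesssim B_{g+1} && (g = 0, 1), \label{eq:three} \\
	B_g &\lesssim \theta F_g && (g = 1, 2). \label{eq:four}
\end{align}
\end{lemma}

\begin{proof}[Proof of (\ref{eq:one})]
Apply case (a) of Lemma \ref{lem:test} with $t = 0$, $\kappa' = 0$ and the product hidden ensemble of $\rho$. Take as its marked sites those that are exceptional in the present preparation. We obtain a view at the end of the measurement, coarser than $\mc{B}_0$, whose posterior $\xi$ with respect to $\rho$ satisfies $\E_{\rho} \dist(\xi, \Prod) = o(1)$.

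Let $\omega$ be the posterior of the same view with respect to $\chi$. By (\ref{eq:post}),
\[
	Q \xi Q = k \, \frac{\tr \chi E}{\tr \rho E} \, \sqrt{\rho} \, \omega \sqrt{\rho},
\]
and the fraction is the density of the experiment $\E_{\chi}$ with respect to $\E_{\rho}$. Compression by $Q$ preserves the cone of positive product operators. So the $\E_{\chi}$-expected distance of $\sqrt{\rho} \, \omega \sqrt{\rho}$ from this cone is $o(1)$.

However, $\sqrt{\rho} \, \chi \sqrt{\rho} = \rho Q / k$ is not in the cone, since otherwise $Q$ would be reducible. Thus $\E \|\omega - \chi\|$ is bounded below by a positive constant depending only on $\rho$ and $Q$. By (F1), $\E(a+b) \geq c_0 > 0$ at the end of the measurement. As $a + b \leq 2$, the threshold $\theta$ is reached with probability at least $(c_0 - \theta)/2$. So $\theta \lesssim \E(a+b) \lesssim F_0$ at time $\tau_j$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:two})]
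Apply case (b) of Lemma \ref{lem:end}, with all signs included in the base labels. The posterior $\omega_{\ell}$ has mean $\chi$, so every limit of its laws is a measure on $\mc{P}$ with mean $\chi$. Hence $\E \dist(\omega_{\ell}, \mc{S})^2$ is negligible. Its view is finer and later than $\mc{H}_g$. By (F1) and convexity,
\[
	\E q(\omega^{\mc{H}_g}) \lesssim A_g + A'_g.
\]

As a function of time, the posterior given the labels in $\mc{H}_g$ is a martingale of product states. It starts at $\chi$ and has steps $O(\eta)$. Let $\omega'$ be its value at the first time it is at distance at least $r$ from $\chi$, or at time $\tau_j$ if that is earlier. For large $n$ we have $\|\omega' - \chi\| \leq 2r$. By Lemma \ref{lem:visible} and convexity,
\[
	F_g \lesssim \E \|\omega' - \chi\|^2 \lesssim \E q(\omega') \leq \E q(\omega^{\mc{H}_g}). \qedhere
\]
\end{proof}

\begin{proof}[Proof of (\ref{eq:three})]
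Fix one of Alice's probes $(\phi, O)$. Condition on site $j$ being this probe in group $g+1$, an event whose probability is bounded below by a constant. Let $\varsigma_j$ be its sign. By (F2), a view then has density $k \tr \omega \phi \leq k$ with respect to $\E$, and the conditional mean of $\varsigma_j$ is
\[
	x = \frac{\tr \omega O}{\tr \omega \phi} = \frac{\tr (\alpha - \chi_{\A}) m}{\tr \alpha \alpha_{v,0}}.
\]
We have $|x| \leq C \|\alpha - \chi_{\A}\|$, because $|x| \leq 1$ and the denominator is bounded below when $\alpha$ is near $\chi_{\A}$. The mutual information between $\varsigma_j$ and the view lies between the expectations of $x^2/2$ and $x^2$. Therefore
\[
	\E (\tr \omega^{\mc{H}_g} O)^2 \lesssim I(\varsigma_j : \mc{H}_g), \qquad I(\varsigma_j : \mc{B}_{g+1}) \lesssim B_{g+1}.
\]

Now reveal all the labels shown in $\mc{B}_g$, and then the messages. Insert the sign of each site $i$ which is this probe in group $g+1$ at time $\tau_i$. Let $\mc{G}_j$ be what is known just before $\varsigma_j$, and let $\mathbf{Y}$ be the list of hidden labels of the marked sites. The view $\mc{G}_j$ is coarser than $\mc{B}_{g+1}$, and together with $\mathbf{Y}$ it determines $\mc{H}_g$. So
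\[
	I(\varsigma_j : \mc{H}_g) \leq I(\varsigma_j : \mc{B}_{g+1}) + I(\varsigma_j : \mathbf{Y} | \mc{G}_j).
\]
By the chain rule, the last terms, weighted by the probability of the conditioning event and summed over $j$, add up to at most $H(\mathbf{Y} | \text{types}) \leq C \kappa_1 n$. Their average over $j$ is thus negligible.
\end{proof}

\begin{proof}[Proof of (\ref{eq:four})]
By Lemma \ref{lem:local} there is a finite set of times $t$ such that the maps $X \mapsto \Int U_t X U_t^{\dagger}$ are jointly injective on traceless sums of local operators. Write
\[
	\omega^{\mc{B}_g} = (\chi_{\A} + m_{\A}) \ox (\chi_{\B} + m_{\B}).
\]
By (\ref{eq:indep}) and (\ref{eq:stop}), $\|m_{\B}\|^2 \leq 2\theta$. So for small $\theta$ the term $m_{\A} \ox m_{\B}$ can be absorbed, and
\begin{equation}\label{eq:lower}
	\|m_{\A}\| \leq C \sum_t \big\| \Int U_t \omega^{\mc{B}_g} U_t^{\dagger} \big\|.
\end{equation}

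Fix one of these $t$. Apply case (b) of Lemma \ref{lem:test} to the views $\mc{B}_g$ and $\mc{H}_g$, for which $\kappa'/\kappa = 1/L$. Let $\chi_{\A} + m'_{\A}$ and $\chi_{\B} + m'_{\B}$ be the marginals of $U_t \omega^{\mc{G}} U_t^{\dagger}$. This state is close to a product state, and hence to the product of its marginals. Therefore
\[
	\big\| \Int U_t \omega^{\mc{G}} U_t^{\dagger} \big\| \leq \|m'_{\A}\| \, \|m'_{\B}\| + \zeta,
\]
where $\E \zeta^2$ is negligible.

By (\ref{eq:nosignal}), Bob's marginal of $U_t (\alpha \ox \chi_{\B}) U_t^{\dagger}$ is $\chi_{\B}$ for every state $\alpha$. Together with (F1) this gives
\begin{align*}
	\|m'_{\A}\| &\leq C \, \E \big[ \|\omega^{\mc{H}_g} - \chi\| \,\big|\, \mc{G} \big], \\
	\|m'_{\B}\| &\leq C \, \E \big[ \|\beta^{\mc{H}_g} - \chi_{\B}\| \,\big|\, \mc{G} \big].
\end{align*}
Take the conditional expectation given $\mc{B}_g$. The Cauchy--Schwarz inequality, (\ref{eq:indep}) and (\ref{eq:stop}) give
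\begin{align*}
	\big\| \Int U_t \omega^{\mc{B}_g} U_t^{\dagger} \big\|^2
	&\leq C \theta \, \E \big[ \|\omega^{\mc{H}_g} - \chi\|^2 \,\big|\, \mc{B}_g \big] \\
	&\quad + 2 \, \E [ \zeta^2 \,|\, \mc{B}_g ].
\end{align*}
Average and use (\ref{eq:lower}).
\end{proof}

\subsection{End of the proof}

For one of Bob's probes, $|\tr \omega O| \leq C \|\beta - \chi_{\B}\|$. So $A'_1 \lesssim \theta$ by (\ref{eq:indep}) and (\ref{eq:stop}). Starting from $F_2 \leq 1$, Lemma \ref{lem:four} gives in turn
\[
	A_1 \lesssim B_2 \lesssim \theta, \qquad F_1 \lesssim \theta, \qquad A_0 \lesssim B_1 \lesssim \theta^2.
\]
The view $\mc{H}_0$ and the time $\tau_j$ treat the parties symmetrically. Exchanging their roles therefore gives $A'_0 \lesssim \theta^2$. By (\ref{eq:one}) and (\ref{eq:two}),
\[
	\theta \lesssim F_0 \lesssim \theta^2.
\]
Let $n \to \infty$ and then $L \to \infty$. We obtain $\theta \leq C \theta^2$ with $C$ independent of $\theta$, which is false for small $\theta$. So $\rho$ is nested classical, and Theorem \ref{thm:main} is proved.

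\section{Examples and channels}\label{sec:examples}

\subsection{The domino states}

Here we prove Corollary \ref{cor:domino}. With $\ket{i \pm j} = (\ket{i} \pm \ket{j})/\sqrt{2}$, the domino states are
\begin{gather*}
	\ket{1}\ket{1}, \quad \ket{0}\ket{0 \pm 1}, \quad \ket{2}\ket{1 \pm 2}, \\
	\ket{1 \pm 2}\ket{0}, \quad \ket{0 \pm 1}\ket{2}.
\end{gather*}
If the weights are distinct, a local projector which commutes with $\rho$ commutes with all nine eigenprojectors. It then commutes with the projectors onto $\ket{0}$, $\ket{2}$, $\ket{0+1}$ and $\ket{1+2}$, so it is $0$ or $\id$. The identity is thus an irreducible block, and Theorem \ref{thm:main} applies.

\subsection{Weyl-covariant channels}

Here we prove Theorem \ref{thm:channel}. Let $\rho$ be the Choi state of $\mc{E}$. The mutual information is concave in the input state \cite{BSST}, so covariance gives $I(\mc{E}) = I(\A:\B)_{\rho}$. Alice can distribute $\rho$ through the channel, so $\Rtw(\mc{E}) \geq \Dtw(\rho)$.

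Conversely, each channel use in an adaptive protocol can be replaced by teleportation through a copy of $\rho$, followed by Bob's correction $W'^{\dagger}$ \cite{BDSW}. Each Bell measurement outcome is uniform and independent of the simulated protocol. Appending these outcomes to $J$ and $K$ adds the same amount to $H(K)$ as sending them adds to $\log|\mc{A}_Z|$. So $\Rtw(\mc{E}) = \Dtw(\rho)$, and the first claim follows from Theorem \ref{thm:main}.

For the second claim take a domino mixture $\rho$ as above. Let $W$ range over the nine Weyl operators on Alice's qutrit, and put
\[
	\hat{\rho} = \frac19 \sum_W (W \ox \id) \rho (W \ox \id)^{\dagger} \ox \ket{W}\bra{W},
\]
where Bob holds the last register. This state has full rank and is diagonal in an orthonormal product basis. Its marginal on Alice's system is maximally mixed, so it is a Choi state. The corresponding channel is Weyl-covariant, because a Weyl operator on Alice's system permutes the values of the last register.

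Fixing these values turns an LOCC measurement on $\hat{\rho}^{\ox n}$ into one on $\rho^{\ox n}$. By the log-sum inequality, the average gap of the resulting measurements is at most the original gap. Hence $\delta(\hat{\rho}) \geq \delta(\rho) > 0$, and Proposition \ref{prop:converse} gives $\Rtw(\mc{E}) < I(\mc{E})$.

\section{Conclusion}

A state of full rank yields its whole mutual information as shared randomness only if it is built by nesting the classical-quantum and quantum-classical cases. For such a state the parties know at every stage what they can measure without disturbance. Any other full-rank state loses a positive amount per copy, however many copies and rounds are used.

Three questions remain. Our proof uses compactness and gives no explicit lower bound on $\delta(\rho)$. It uses full rank to prepare maximally mixed sites and to invert $\rho$, and we do not know whether Theorem \ref{thm:main} holds for singular states. Finally, we have treated adaptive channel protocols only under Weyl covariance. Singh and Wilde \cite{SW} have shown that adaptive inputs do not increase the two-way quantum and secret-key capacities of any finite-dimensional channel. A corresponding result for $\Rtw$, with the maximum over inputs attained, would extend our criterion to all channels with a full-rank Choi state.

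\end{document}
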